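# The Number of Gains and of Graph Nodes Needed to Stabilize a Switched Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the size of piecewise linear state feedbacks, and of their graph-based certificates, for discrete-time linear systems with $n$ states, $m$ inputs and $M\ge2$ arbitrarily switching modes. Suppose that the best decay rate attainable by nonlinear feedback is at most $\rho\in(0,1)$, and let $\kappa=\log M/(2\log(1/\rho))$. We prove that the system is stabilized by a piecewise linear feedback whose number of distinct gains is bounded in terms of $m$, $M$ and $\rho$ alone, whatever the state dimension. For fixed $M$ and $\rho$, the worst-case number lies between $m^{\kappa-2-o(1)}$ and $m^{\kappa+o(1)}$. Quadratic certificates behave differently. The linear matrix inequalities (LMIs) of Della Rossa, Alves Lima, Jungers and Jungers, posed on the best complete graph, need $n^{\max\{\kappa-1,0\}+o(1)}$ nodes in the worst case. We also prove their conjecture that De Bruijn graphs detect every stabilizable system: order $l$ gives the optimal decay rate within a factor $n^{1/(2(l+1))}$. The results extend to mode-dependent feedback.

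## 1 Introduction

Let $M\ge2$, and let $A_i\in\mathbb R^{n\times n}$ and $B_i\in\mathbb R^{n\times m}$ for $i\in\langle M\rangle:=\{1,\dots,M\}$. The subject of this paper is the switched control system
$$x(k+1)=A_{\sigma(k)}x(k)+B_{\sigma(k)}u(k),\tag{1}$$
in which the signal $\sigma:\mathbb N\to\langle M\rangle$ is arbitrary and cannot be influenced. Two kinds of stabilizing controller are of interest:

- *robust* feedbacks $u(k)=\Phi(x(k))$, which do not see the signal;
- *mode-dependent* feedbacks $u(k)=\Phi_{\sigma(k)}(x(k))$.

A stabilizable system need not admit a linear stabilizing feedback, but it always admits a piecewise linear one (Blanchini et al., 2007). Della Rossa et al. (2024) showed how to compute such feedbacks by semidefinite programming, building on the path-complete Lyapunov functions of Ahmadi et al. (2014). Their method attaches one gain and one quadratic function to each node of a complete graph. They conjectured that De Bruijn graphs of large order succeed for every robustly stabilizable system, and they left open how conservatism depends on the graph.

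The closest later work is Alves Lima et al. (2025). It proves necessity for a different family of graphs, the feedback trees, at a depth that depends on $n$ and on the overshoot of an unknown stabilizing feedback. It leaves the conjecture open and suggests that the De Bruijn conditions may be only sufficient.

This paper asks how large the controller and its certificate have to be. Certificates admit no bound in terms of $n$ and $M$ alone (Ahmadi and Jungers, 2016), so a stability margin must be prescribed. We assume that the optimal decay rate is at most $\rho\in(0,1)$ and write
$$\kappa:=\frac{\log M}{2\log(1/\rho)}.$$
In asymptotic statements, $M$ and $\rho$ are fixed. The results are as follows.

1. **The number of gains needed is bounded independently of the state dimension** (Theorem 1). In the worst case it lies between $m^{\kappa-2-o(1)}$ and $m^{\kappa+o(1)}$ (Theorem 2). The lower bound holds for every causal rule that selects among linear gains.
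2. **The De Bruijn conjecture is true** (Theorem 3). Synthesis enjoys the same guarantee $n^{1/(2(l+1))}$ that Ahmadi et al. (2014) proved for stability analysis.
3. **The smallest successful complete graph has $n^{\max\{\kappa-1,0\}+o(1)}$ nodes in the worst case** (Theorem 4). A randomly drawn graph attains this exponent, and tailoring the graph to the system cannot improve it.

Section 2 collects definitions. Sections 3 and 4 treat the gains and the graphs in the robust case. Section 5 covers the mode-dependent case, and Section 6 concludes.

**Notation:** The set of finite words on $\langle M\rangle$ is $\langle M\rangle^*$, the empty word is $\epsilon$, and $|w|$ is the length of $w$. Words are written in chronological order. For vectors, $|x|$ is the Euclidean norm and $|x|_P^2=x^\top Px$. The pseudoinverse of $R$ is $R^+$. Logarithms are natural unless a base is shown.

## 2 Preliminaries

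### 2.1 Stabilization Notions and the Optimal Rate

System (1) is *robustly stabilizable* if some map $\Phi$ makes all closed-loop solutions satisfy $|x(k)|\le\beta(|x(0)|,k)$ for one function $\beta$ of class $\mathcal{KL}$. The closed loop has *decay rate* $\gamma$ if $|x(k)|\le C\gamma^k|x(0)|$ for some constant $C$.

**Definition 1 (Optimal rate).** A *strategy* from $x$ is a family of inputs $(u_w)_{w\in\langle M\rangle^*}$. Its states are $x_\epsilon=x$ and $x_{wi}=A_ix_w+B_iu_w$. The *optimal rate* $\rho^\star$ is the infimum of the $r>0$ for which there is a $C$ such that every $x$ has a strategy with $|x_w|\le Cr^{|w|}|x|$ for all $w$.

The next lemma is known in several forms (Blanchini et al., 2007; Hu et al., 2017; Alves Lima et al., 2026).

**Lemma 1.** *For every $r>\rho^\star$ there are a norm $V(x)=\max_{j\in\langle J\rangle}|c_j^\top x|$ and a map $\phi:\mathbb R^n\to\mathbb R^m$, with $|\phi(x)|\le C|x|$ for some $C$, such that*
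$$V(A_ix+B_i\phi(x))\le rV(x)\qquad\forall x\in\mathbb R^n,\ \forall i\in\langle M\rangle.$$

**Proof.** Choose $r_0>\rho^\star$ and $\eta>0$ with $(1+\eta)^2r_0\le r$. Let $V_0(x)$ be the infimum of $\sup_w r_0^{-|w|}|x_w|$ over the strategies from $x$. This is finite and at least $|x|$. Strategies can be added and scaled, so $V_0$ is a norm.

Let $\phi(x)$ be the first input of a strategy that attains the infimum within a factor $1+\eta$. Then $V_0(A_ix+B_i\phi(x))\le(1+\eta)r_0V_0(x)$. We may take $\phi(x)$ orthogonal to $\bigcap_i\ker B_i$, which gives $|\phi(x)|\le C|x|$. Any polyhedral norm with $V\le V_0\le(1+\eta)V$ now has the required property. $\square$

Robust stabilizability is equivalent to $\rho^\star<1$. Lemma 1 gives one direction. For the other, take linear combinations of the closed-loop strategies from the standard basis vectors. They give, from any $x$, a strategy with $|x_w|\le\sqrt n\,\beta(1,|w|)|x|$. This halves the norm in a fixed time, after which it can be restarted.

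**Definition 2 (Number of gains).** A feedback $\Phi$ is *piecewise linear with at most $N$ gains* if $\Phi(x)=K_{s(x)}x$ for every $x$, where $s$ takes at most $N$ values. Here $s$ must be invariant under positive scaling, and constant on the interior of each of finitely many closed convex cones that cover $\mathbb R^n$ and have disjoint interiors.

We let $\Gamma(m)$ be the least $N$ such that every system with $M$ modes, $m$ inputs and $\rho^\star\le\rho$, *of any state dimension*, is stabilized by such a feedback. Its finiteness is part of what we prove.

### 2.2 Graph-Based Conditions

A graph $\mathcal G=(S,E)$, with $S$ finite and $E\subset S\times S\times\langle M\rangle$, is *complete* if every node has an outgoing edge with each label. It is *deterministic* if no node has two with the same label. The *De Bruijn graph* $\mathcal H^l(M)$ has node set $\langle M\rangle^l$. Its edge with label $i$ leads from $a$ to the word formed by the last $l$ letters of $ai$.

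**Proposition 1** (Della Rossa et al., 2024). *Let $\mathcal G$ be complete, and let matrices $Q_s\succ0$ and $K_s$, $s\in S$, satisfy*
$$(A_i+B_iK_a)Q_a(A_i+B_iK_a)^\top\prec Q_b\qquad\forall(a,b,i)\in E.\tag{2}$$
*Then $\Phi(x)=K_{s(x)}x$, where $s(x)$ is the first minimizer of $x^\top Q_s^{-1}x$ in a fixed order on $S$, exponentially stabilizes (1). Condition (2) is equivalent to an LMI in the variables $Q_s$ and $K_sQ_s$.*

We let $N(n)$ be the least $N$ such that every system with $M$ modes, $n$ states and $\rho^\star\le\rho$, with any number of inputs, satisfies (2) on some complete graph with at most $N$ nodes. The graph may depend on the system.

## 3 Robust Feedback: the Number of Gains

### 3.1 A Bound Independent of the State Dimension

**Theorem 1.** *Let $T\ge1$ be an integer, and let $\gamma\in(0,1)$ satisfy*
$$(1+T\sqrt m)\,(\rho^\star)^T<\gamma^T.$$
*Then some piecewise linear feedback with at most $1+M+\dots+M^{T-1}$ gains gives (1) the decay rate $\gamma$.*

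The gains come from a linear-quadratic problem on the tree of switching words. Its weights are chosen so that no word is too sensitive to the inputs. This choice adapts the change of density of Lewis (1978). For $T=1$, the next lemma amounts to the projection theorem of Kadec and Snobar (1971).

**Lemma 2.** *Let $r$ and $V$ be as in Lemma 1, let $T\ge1$ and let $\eta>0$. There are gains $K_w$, $|w|<T$, such that the products $\Pi_\epsilon=I$, $\Pi_{wi}=(A_i+B_iK_w)\Pi_w$ satisfy*
$$V(\Pi_vx)\le\Big(1+\sqrt{T(mT+\eta)}\Big)r^TV(x)\qquad\forall x\in\mathbb R^n,\ \forall v\in\langle M\rangle^T.$$

**Proof.** Dividing all $A_i$ and $B_i$ by $r$, we may assume $r=1$.

*Step 1: a Riccati recursion.* Let $\mu$ be a probability vector with positive entries on $\Omega=\langle M\rangle^T\times\langle J\rangle$. Let $\mu_w$ be the total mass of the pairs $(v,j)$ such that $w$ is a prefix of $v$. For $|v|=T$ put $P_v=\sum_j\mu(v,j)c_jc_j^\top$. For $|w|<T$ define, backwards,
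$$R_w=\sum_iB_i^\top P_{wi}B_i,\qquad K_w=-R_w^+\sum_iB_i^\top P_{wi}A_i,$$
$$P_w=\sum_i(A_i+B_iK_w)^\top P_{wi}(A_i+B_iK_w).$$
The input $K_wx$ solves a least-squares problem, so for all $x$ and $u$,
$$\sum_i|A_ix+B_iu|^2_{P_{wi}}=|x|^2_{P_w}+|u-K_wx|^2_{R_w}.\tag{3}$$
At the leaves, $|x|^2_{P_v}\le\mu_vV(x)^2$. Taking $u=\phi(x)$ in (3), backward induction gives
$$|x|^2_{P_w}+|\phi(x)-K_wx|^2_{R_w}\le\mu_wV(x)^2\qquad(|w|<T).\tag{4}$$

All these matrices depend continuously on $\mu$. To see this, note that $\ker P_v=\{0\}$ at the leaves, while
$$\ker R_w=\{u: B_iu\in\ker P_{wi}\ \forall i\},\qquad \ker P_w=\{x:\exists u\ \forall i,\ A_ix+B_iu\in\ker P_{wi}\}.$$
By induction the kernels do not depend on $\mu$, and the pseudoinverse is continuous on matrices of constant rank.

*Step 2: choice of the weights.* For $\omega=(v,j)$ with $v=i_1\cdots i_T$, and for $0\le t<T$, write
$$v[t]=i_1\cdots i_t,\qquad F_t=A_{i_{t+1}}+B_{i_{t+1}}K_{v[t]},\qquad h_t(\omega)^\top=c_j^\top F_{T-1}\cdots F_{t+1}B_{i_{t+1}}.$$
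Unrolling the recursion gives, for $|w|=t$,
$$R_w=\sum_{\omega:\,v[t]=w}\mu(\omega)h_t(\omega)h_t(\omega)^\top.\tag{5}$$
Define $\psi_\mu(\omega)=\sum_{t<T}\mu_{v[t]}\,h_t(\omega)^\top R_{v[t]}^+h_t(\omega)$. By (5),
$$Z_\mu:=\eta+\sum_\omega\mu(\omega)\psi_\mu(\omega)=\eta+\sum_{|w|<T}\mu_w\operatorname{rank}R_w\le mT+\eta.$$
Consider the continuous map $\mu\mapsto\mu'$ given by
$$\mu'(\omega)=\frac{\mu(\omega)\psi_\mu(\omega)+\eta/|\Omega|}{Z_\mu}.$$
It preserves the nonempty compact convex set of probability vectors whose entries are at least $\eta/(|\Omega|(mT+\eta))$. By Brouwer's theorem it has a fixed point $\mu$, which we use from now on. At this point,
$$\psi_\mu(\omega)<Z_\mu\le mT+\eta\qquad\forall\omega\in\Omega.\tag{6}$$

*Step 3: comparison with the nonlinear feedback.* Fix $x$ and $\omega=(v,j)$. Let $x_0=x,x_1,\dots,x_T$ be the solution under $\phi$ along $v$, so that $V(x_t)\le V(x)$. Put $d_t=\phi(x_t)-K_{v[t]}x_t$. Then $x_{t+1}=F_tx_t+B_{i_{t+1}}d_t$, and hence
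$$c_j^\top\Pi_vx=c_j^\top x_T-\sum_{t<T}h_t(\omega)^\top d_t.$$
By (5), $h_t=h_t(\omega)$ lies in the range of $R_{v[t]}$. The Cauchy–Schwarz inequality and (4) therefore give
$$|h_t^\top d_t|\le\big(\mu_{v[t]}\,h_t^\top R_{v[t]}^+h_t\big)^{1/2}V(x).$$
Summing over $t$ yields $|c_j^\top\Pi_vx|\le\big(1+\sqrt{T\psi_\mu(\omega)}\big)V(x)$. Apply (6) and maximize over $j$. $\square$

To obtain a static feedback, we use the minimum rule of Della Rossa et al. (2024) on the feedback tree of Alves Lima et al. (2025), with polyhedral norms in place of quadratics.

**Proof of Theorem 1.** Apply Lemma 2 with $r-\rho^\star$ and $\eta$ so small that $V(\Pi_vx)\le\gamma^TV(x)$ whenever $|v|=T$. Put $V_v=V$ for $|v|=T$. For $|w|<T$ and a parameter $\alpha>0$, define the polyhedral norms
$$V_w(x)=\max\Big\{\alpha V(x),\ \gamma^{-1}\max_iV_{wi}\big((A_i+B_iK_w)x\big)\Big\}.$$
Then $V_\epsilon(x)$ is the largest of the numbers $\alpha\gamma^{-|w|}V(\Pi_wx)$, $|w|<T$, and $\gamma^{-T}V(\Pi_vx)$, $|v|=T$. Hence $V_\epsilon\le V$ when $\alpha$ is small.

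The function $W=\min_{|w|<T}V_w$ therefore satisfies $W\le V_w$ for all $|w|\le T$, leaves included. Let $s(x)$ be the first minimizing word in a fixed order, and let $\Phi(x)=K_{s(x)}x$. With $w=s(x)$,
$$W(A_ix+B_i\Phi(x))\le V_{wi}\big((A_i+B_iK_w)x\big)\le\gamma V_w(x)=\gamma W(x).$$
Since $\alpha V\le W\le V$, the closed loop has decay rate $\gamma$.

Finally, the $V_w$ are maxima of finitely many linear forms. The hyperplanes on which two distinct forms agree cut $\mathbb R^n$ into finitely many convex cones, and $s$ is constant on the interior of each. $\square$

**Example 1.** Since $13\cdot0.8^{12}<1$, every single-input, two-mode system with $\rho^\star\le0.8$ is stabilized with at most $4095$ gains, in any dimension.

**Remark 1.** Theorem 1 counts distinct gains. The number of cones, and the cost of evaluating $s(x)$, may grow with $n$. The proof establishes existence and does not give an efficient algorithm. $\triangle$

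### 3.2 A Lower Bound for Every Selection Rule

**Theorem 2.** *Fix $M\ge2$ and $\rho\in(0,1)$. Then $\Gamma(m)$ is finite for every $m$, and as $m\to\infty$,*
$$m^{\kappa-2-o(1)}\le\Gamma(m)\le m^{\kappa+o(1)}.$$
*The lower bound remains valid if the gain used at time $k$ may be any function of $x(0),\dots,x(k)$ and $\sigma(0),\dots,\sigma(k)$, and if solutions are only required to converge to zero.*

The hard systems are built from random vectors, in the manner of Gluskin (1981).

**Lemma 3.** *Let $m$ be sufficiently large, and let $\mathcal C$ be a finite set of size $L\ge m^2$. Put*
$$\delta=\sqrt{6\log L/m},\qquad\Lambda=\tfrac18\sqrt{m/\log L}.$$
*There are unit vectors $a_v,g_v\in\mathbb R^m$, $v\in\mathcal C$, with the following properties.*

*(i) For $v\ne w$, $|a_v^\top a_w|\le\delta$ and $|g_v^\top g_w|\le\delta$.*

*(ii) For every $y\ne0$, fewer than $L/2$ indices satisfy $|g_v^\top y|\le|y|/(32\sqrt m)$.*

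*(iii) Say that $K\in\mathbb R^{m\times m}$ serves $v$ if $|Ka_v|\le\Lambda$ and $g_v^\top Ka_v\ge1/2$. Then every $K$ serves fewer than $m^2$ indices.*

**Proof.** Draw all the vectors independently and uniformly from the unit sphere. We use three standard facts, in which $g$ is such a vector and $m\ge3$:

- $\mathbb E\,e^{g^\top y}\le e^{|y|^2/(2m)}$ for every $y$;
- $\mathbb P(|g^\top y|\le t/\sqrt m)\le t$ for unit $y$;
- the unit sphere of a $d$-dimensional space has a $t$-net with at most $(1+2/t)^d$ points.

Property (i) fails with probability at most $2L^2e^{-m\delta^2/2}=2/L$.

If (ii) fails, then some point $y$ of a fixed $1/(32\sqrt m)$-net satisfies $|g_v^\top y|\le1/(16\sqrt m)$ for at least $L/2$ indices. This has probability at most $(1+64\sqrt m)^m\,2^L\,16^{-L/2}$.

For (iii), condition on the $a_v$ and fix $\mathcal V\subset\mathcal C$ of size $m^2$. Put $\mathbf g=(g_v)_{v\in\mathcal V}$. As $K$ varies, the vectors $(Ka_v)_{v\in\mathcal V}$ form a space of dimension at most $m^2$. If one $K$ serves all of $\mathcal V$, its vector has norm at most $m\Lambda$ and has inner product at least $m^2/2$ with $\mathbf g$. Some point $\mathbf y$ of a fixed $\frac12$-net of the unit sphere of this space then satisfies $\mathbf y^\top\mathbf g\ge m/(4\Lambda)$.

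For a given $\mathbf y$, the last event has probability at most $\exp(-m^3/(32\Lambda^2))=L^{-2m^2}$. Summing over $\mathbf y$ and $\mathcal V$, property (iii) fails with probability at most $(5/L)^{m^2}$.

All three bounds tend to zero as $m\to\infty$, uniformly in $L\ge m^2$. $\square$

**Proof of Theorem 2.** The least $T$ with $(1+T\sqrt m)\rho^T<1$ satisfies $M^T=m^{\kappa+o(1)}$, so Theorem 1 gives finiteness and the upper bound. For the lower bound we may assume $\kappa>2$.

*Step 1: a code.* Now let $T$ be the largest integer with $\rho^T\sqrt m\ge2600\,T\log M$. Again $M^T=m^{\kappa+o(1)}$. Put $q=\lceil\log_M(2T)\rceil$. Let $\mathcal C$ consist of the words of length $T$ of the form $1^q\,2\,w\,2$, where $w$ contains no $q$ consecutive letters $1$. This is a classical synchronization code (Gilbert, 1960). Its size satisfies
$$M^T\ge L\ge M^{T-q-2}(1-TM^{-q})\ge\tfrac12M^{T-q-2},$$
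so $L=m^{\kappa+o(1)}$, and $L\ge m^2$ for large $m$.

No nonempty proper suffix of a codeword is a prefix of a codeword. Indeed, such a suffix ends in $2$, so as a prefix it would begin with $1^q$. But $1^q$ occurs only at the start of a codeword.

Take the vectors of Lemma 3 and put $\lambda=512\sqrt{\log L}$. By the choice of $T$,
$$2\lambda\delta=1024\sqrt6\,\log L/\sqrt m\le\rho^T.\tag{7}$$

*Step 2: the system.* The state consists of a block $\xi\in\mathbb R^m$ and of one block $z_p=(z_p',z_p'')\in\mathbb R^{2m}$ for each nonempty proper prefix $p$ of a codeword. Mode $i$ acts as follows:

- if $i=1$, the new $z_1$ is $(\xi,u)$;
- the new $z_{pi}$ is $z_p$, whenever both blocks exist;
- the new $\xi$ is $\lambda\sum_{p:\,pi\in\mathcal C}a_{pi}\big(a_{pi}^\top z_p'-g_{pi}^\top z_p''\big)$;
- every other block becomes zero.

For $k\ge|p|$, the block $z_p(k)$ equals $(\xi(k-|p|),u(k-|p|))$ if the last $|p|$ modes spell $p$, and it is zero otherwise. Consequently, if $\sigma(k)\cdots\sigma(k+T-1)=v\in\mathcal C$, then
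$$\xi(k+T)=\lambda\big(a_v^\top\xi(k)-g_v^\top u(k)\big)a_v,\qquad z_p(k+T)=0\quad\forall p.\tag{8}$$
The second equality uses the suffix property. If these $T$ modes do not spell a codeword, then $\xi(k+T)=0$.

*Step 3: $\rho^\star\le\rho$.* Apply $u=cg_w$ when $\xi=ca_w$ for some $c\in\mathbb R$ and $w\in\mathcal C$, and apply $u=0$ otherwise. This is well defined by (i), and $|u|\le|\xi|$. For $k\ge T$, the vector $\xi(k)$ is a multiple of some $a_w$. By (i), (7) and (8),
$$|\xi(k+T)|\le2\lambda\delta|\xi(k)|\le\rho^T|\xi(k)|.$$
The other blocks are zero or delayed copies of $(\xi,u)$, so the closed loop has decay rate $\rho$.

*Step 4: few gains cannot stabilize.* Consider a controller with at most $L/(4m^2)$ gains, and restrict each gain to the block $\xi$. By (iii), the set $\mathcal U$ of codewords served by none of these restrictions has at least $3L/4$ elements.

Suppose that at time $k$ all the $z_p$ vanish and $\xi(k)=ca_w$, with $w\in\mathcal U$ and $|c|\ge1$. Every codeword begins with $1$, so the gain used at time $k$ does not depend on which codeword is played next. Let $K$ be its restriction and put $y=Ka_w$, so that $u(k)=cy$. Since $K$ does not serve $w$, one of two cases occurs.

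- If $g_w^\top y<1/2$, choose $v=w$. Then $\lambda|a_v^\top a_w-g_v^\top y|\ge\lambda/2\ge1$.
- If $|y|>\Lambda$, then (ii) provides $v\in\mathcal U\setminus\{w\}$ with $|g_v^\top y|>\Lambda/(32\sqrt m)=2/\lambda$. Then $\lambda|a_v^\top a_w-g_v^\top y|\ge2-\lambda\delta\ge1$.

Play $v$. By (8), the state at time $k+T$ again has the assumed form. Starting from such a state at time $0$ and repeating, we obtain a signal along which the solution does not converge to zero. Hence more than $L/(4m^2)=m^{\kappa-2+o(1)}$ gains are needed. $\square$

## 4 Robust Feedback: the Size of the Graph

### 4.1 De Bruijn Graphs Are Non-Conservative

The next lemma combines two known ideas. Gram matrices of closed-loop solutions appear in Alves Lima et al. (2025), and John's ellipsoid was used for uncontrolled systems by Ando and Shih (1998). The additional observation is that one gain can handle any weighted sum of these matrices.

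**Lemma 4.** *Let $r>\rho^\star$. After a linear change of state coordinates, there are matrices $H_w\succeq0$, $w\in\langle M\rangle^*$, with $H_\epsilon=I$ and $\operatorname{tr}H_w\le nr^{2|w|}$, and with the following property. For all weights $\nu_w\ge0$ with $\sum_w\nu_wr^{2|w|}<\infty$, there is a gain $K$ such that*
$$(A_i+B_iK)\Big(\sum_w\nu_wH_w\Big)(A_i+B_iK)^\top\preceq\sum_w\nu_wH_{wi}\qquad\forall i\in\langle M\rangle.$$

**Proof.** Take $V$ and $\phi$ from Lemma 1. Choose coordinates in which the Euclidean unit ball is the ellipsoid of least volume containing $\{V\le1\}$. Then $|x|\le V(x)$. By the theorem of John (1948), there are finitely many vectors $y_j$ with $V(y_j)=|y_j|$ and $\sum_jy_jy_j^\top=I$. In particular $\sum_jV(y_j)^2=n$.

Let the $j$-th column of $X_w$ be the state reached from $y_j$ under $\phi$ along $w$. Let $U_w$ be obtained by applying $\phi$ to each column, so that $X_{wi}=A_iX_w+B_iU_w$. Then $H_w=X_wX_w^\top$ satisfies $H_\epsilon=I$ and the trace bound.

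The series $Q=\sum\nu_wH_w$ and $Y=\sum\nu_wU_wX_w^\top$ converge, and $\ker Q\subset\ker Y$. Thus $K=YQ^+$ satisfies $KQ=Y$. Equivalently, the residuals $E_w=U_w-KX_w$ satisfy $\sum\nu_wE_wX_w^\top=0$. Since $X_{wi}=(A_i+B_iK)X_w+B_iE_w$, we obtain
$$\sum_w\nu_wH_{wi}=(A_i+B_iK)Q(A_i+B_iK)^\top+\sum_w\nu_wB_iE_wE_w^\top B_i^\top.\qquad\square$$

Feasibility of (2) does not depend on the coordinates. Let $\gamma_l$ be the infimum of the $\gamma>0$ for which (2), with $\gamma^2Q_b$ on the right-hand side, is feasible on $\mathcal H^l(M)$.

**Theorem 3.** *For every system (1) and every integer $l\ge0$,*
$$\rho^\star\le\gamma_l\le n^{\frac1{2(l+1)}}\rho^\star.$$
*Moreover, (2) is feasible on $\mathcal H^l(M)$ whenever $n(\rho^\star)^{2(l+1)}<1$. In particular, every robustly stabilizable system satisfies the De Bruijn conditions of some order.*

**Proof.** Dividing all $A_i$ and $B_i$ by $\gamma$ divides $\rho^\star$ by $\gamma$. So the lower bound follows from Proposition 1, and the upper bound follows from the feasibility claim, which we now prove.

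Choose $r>\rho^\star$ with $nr^{2(l+1)}<1$ and apply Lemma 4. For a node $a$, let $Q_a$ be the sum of $H_w$ over the $l+1$ suffixes $w$ of $a$, including $\epsilon$ and $a$. Then $Q_a\succeq I$. Let $K_a$ be the gain that the lemma provides for this sum.

Consider an edge $(a,b,i)$. As $w$ runs over the suffixes of $a$, the word $wi$ runs over $ai$ and the nonempty suffixes of $b$. Therefore
$$(A_i+B_iK_a)Q_a(A_i+B_iK_a)^\top\preceq Q_b-I+H_{ai}\prec Q_b,$$
because $\operatorname{tr}H_{ai}\le nr^{2(l+1)}<1$. $\square$

**Example 2.** Theorem 3 turns the LMIs into lower bounds valid for all controllers. For their planar Example 3, Della Rossa et al. (2024) report $\gamma_{10}=0.9555$. Given that value, no robust feedback attains a decay rate below $2^{-1/22}\cdot0.9555>0.925$.

### 4.2 The Optimal Size of a Complete Graph

If $\rho^\star\le\rho$, Theorem 3 applies with $l=\lfloor\log n/(2\log(1/\rho))\rfloor$, so a De Bruijn graph with at most $n^\kappa$ nodes succeeds. For $\kappa\ge1$, the best complete graphs lower this exponent by exactly one.

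**Theorem 4.** *Fix $M\ge2$ and $\rho\in(0,1)$. If $\kappa<1$, then $N(n)=1$ for all $n$. If $\kappa\ge1$, then*
$$N(n)=n^{\kappa-1+o(1)}\qquad(n\to\infty).$$
*The lower bound already holds for systems with $B_1=\dots=B_M=0$.*

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. If $Y_k$ are independent symmetric $n\times n$ matrices with $0\preceq Y_k\preceq I$ and $\mathbb E\sum_kY_k\preceq I$, then
$$\mathbb P\Big(\sum_kY_k\not\preceq CI\Big)\le n(e/C)^C\le ne^{-C}\qquad(C\ge e^2).\tag{9}$$

**Proof of the upper bound.** Suppose first that $\kappa<1$, and choose $r>\rho$ with $Mr^2<1$. Apply Lemma 4 with all weights equal to one. The matrix $Q=\sum_wH_w$ satisfies $\sum_wH_{wi}\preceq Q-I$, so one node suffices.

Now let $\kappa\ge1$. Fix $r\in(\rho,1)$ and an integer $q\ge1$, and let $n$ be large. Let $T=q\tau$ be the least multiple of $q$ with $r^{2T}\le n^{-1-1/q}$. Then $M^T\ge n$. Put
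$$Z=\lceil M^T/n\rceil,\qquad C=\log(n^2ZM^T)=O(\log n).$$

*Step 1: a matrix for the root.* With $H_w$ from Lemma 4, define
$$G_v=\sum_{k\ge0}\big(2M^Tr^{2T}\big)^{-k}\sum_{|w|=kT}H_{wv}.$$
Then $G_\epsilon\succeq I$ and $\operatorname{tr}G_v\le2nr^{2|v|}$. These two facts, and a shift of the index $k$, give respectively
$$G_v\preceq2nr^{2T}G_\epsilon\quad(|v|=T),\qquad\frac1Z\sum_{|v|=T}G_v\preceq\frac{2M^Tr^{2T}}{Z}G_\epsilon\preceq2nr^{2T}G_\epsilon.\tag{10}$$
For a set $\mathcal W$ of words, write $G_{\mathcal W}=\sum_{w\in\mathcal W}G_w$ and $\mathcal Wv=\{wv:w\in\mathcal W\}$. For $|v|\le T$ put
$$D_v=2nr^{2T}G_\epsilon+\frac1Z\sum_{|w|=T-|v|}G_{wv}.$$
Note that $0\prec D_{zv}\preceq D_v$ whenever $|zv|\le T$.

*Step 2: merging words at random.* We construct partitions $\mathcal P_j$ of $\langle M\rangle^{j\tau}$, $0\le j\le q$, each with at most $Z$ classes. Start with $\mathcal P_0=\{\{\epsilon\}\}$. To form $\mathcal P_{j+1}$, send each set $\mathcal Wz$, where $\mathcal W\in\mathcal P_j$ and $|z|=\tau$, independently and uniformly to one of $Z$ bins. The classes are the unions of the sets in the nonempty bins.

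We claim that, with probability at least $1-q/n$,
$$G_{\mathcal Wv}\preceq C^jD_v\qquad\forall j\le q,\ \forall\mathcal W\in\mathcal P_j,\ \forall v\in\langle M\rangle^{T-j\tau}.\tag{11}$$
For $j=0$ this follows from (10). Assume it for $j$, and fix a bin and a word $v$ of length $T-(j+1)\tau$. The matrix to be bounded is a sum of independent terms. Each term is zero or equals some $G_{\mathcal Wzv}\preceq C^jD_{zv}\preceq C^jD_v$, and the expected sum is at most $D_v$. Apply (9) after congruence by $(C^jD_v)^{-1/2}$. A union bound over the bins and the words $v$ shows that stage $j+1$ fails with probability at most $ZM^Tne^{-C}=1/n$. This proves the claim.

Fix partitions satisfying (11). By (10), every $\mathcal W\in\mathcal P_q$ satisfies
$$G_{\mathcal W}\preceq4nr^{2T}C^qG_\epsilon\preceq4n^{-1/q}C^qG_\epsilon\prec G_\epsilon.\tag{12}$$

*Step 3: the graph.* The nodes are the sets $\mathcal Wz$ with $\mathcal W\in\mathcal P_j$, $j<q$ and $|z|<\tau$. The *level* of a node is the common length of its words. From a node $a$ of level less than $T-1$, the edge with label $i$ leads to the unique node containing the set $ai$. From level $T-1$, all edges lead to the root $\{\epsilon\}$. This graph is complete and deterministic.

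Lemma 4 gives gains with $(A_i+B_iK_a)G_a(A_i+B_iK_a)^\top\preceq G_{ai}$. On every edge $(a,b,i)$ we have $G_{ai}\preceq G_b$, and by (12) the inequality is strict when $b$ is the root. Take $c>\max_{a,i}\|A_i+B_iK_a\|^2$, and put $Q_a=G_a+\eta c^tI$ for nodes of level $t$. For small $\eta>0$, condition (2) holds.

The number of nodes is at most
$$qZM^\tau=O\big(n^{\kappa_r(1+1/q)^2-1}\big),\qquad\kappa_r=\frac{\log M}{2\log(1/r)},$$
uniformly over the systems considered. The exponent tends to $\kappa-1$ as $r\downarrow\rho$ and $q\to\infty$. $\square$

**Proof of the lower bound.** We may assume $\kappa>1$. Let $d=M^p$ with $p$ large. Let $T$ be the largest integer such that
$$\rho^{2T}d\ge2h^2,\qquad h:=4T\log M.\tag{13}$$
Then $T=(\kappa+o(1))p$, so $T>p$.

*Step 1: the system.* Index the coordinates of $\mathbb R^d$ by $\langle M\rangle^p$, with standard basis $e_z$. For $1\le t\le T$ and $i\in\langle M\rangle$, define $d\times d$ matrices $\Delta_{t,i}$ as follows, all random signs being independent and uniform:

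- for $t\le p$, $\Delta_{t,i}$ projects onto the coordinates whose $t$-th letter is $i$;
- for $t=p+1$, all its entries are random signs;
- for $t>p+1$, it is diagonal with random signs.

If $v=i_1\cdots i_T$ has prefix $z$ of length $p$, then
$$\Delta_{T,i_T}\cdots\Delta_{1,i_1}=y_ve_z^\top,\qquad y_v\in\{\pm1\}^d.$$
For $v\ne v'$, the entrywise product of $y_v$ and $y_{v'}$ is uniform on $\{\pm1\}^d$. By Hoeffding's inequality, $(y_v^\top y_{v'})^2>hd$ has probability at most $2M^{-2T}$. There are fewer than $M^{2T}/2$ pairs, so we can fix the signs with
$$(y_v^\top y_{v'})^2\le hd\qquad\forall v\ne v'.\tag{14}$$

The state has $T$ blocks in $\mathbb R^d$, numbered modulo $T$. The matrix $A_i$ maps block $t-1$ to block $t$ through $\rho\Delta_{t,i}$, and $B_i=0$. A product of length $T$ is block diagonal, and its block $0$ is $\rho^Ty_ve_z^\top$, of induced $\infty$-norm $\rho^T$. Every block reaches position $0$ within $T$ steps, so $\rho^\star\le\rho$.

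*Step 2: many words lead to one node.* Suppose that (2) holds on a complete graph with $N$ nodes, and let $\tilde Q_s$ be diagonal block $0$ of $Q_s$. Scale so that $\max_s\operatorname{tr}\tilde Q_s=d$, and let $a$ attain the maximum.

Let $\theta_1\ge\dots\ge\theta_d$ be the diagonal entries of $\tilde Q_a$. Since $\sum_{k\le d}1/k\le h$, some $k$ satisfies $k\theta_k\ge d/h$. Put $\theta=\theta_k$, so that $\theta\ge1/h$. At least $kM^{T-p}\ge M^T/(h\theta)$ words of length $T$ have a prefix $z$ with $(\tilde Q_a)_{zz}\ge\theta$.

By completeness, each of these words labels a path from $a$. Hence some node $b$ is reached by a set $\mathcal V$ of at least $M^T/(h\theta N)$ of them. Chaining (2) along these paths gives
$$\tilde Q_b\succeq\rho^{2T}\theta\,y_vy_v^\top\qquad\forall v\in\mathcal V.\tag{15}$$

*Step 3: a trace inequality.* Put $\Sigma=(d|\mathcal V|)^{-1}\sum_{v\in\mathcal V}y_vy_v^\top$. By (14) and (15),
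$$\operatorname{tr}\Sigma=1,\qquad\operatorname{tr}\Sigma^2\le\frac1{|\mathcal V|}+\frac hd,\qquad\operatorname{tr}(\tilde Q_b^{-1}\Sigma)\le\frac1{d\rho^{2T}\theta}.$$
Hölder's inequality for the eigenvalues of $\Sigma$, followed by the Cauchy–Schwarz inequality, gives
$$1=(\operatorname{tr}\Sigma)^3\le(\operatorname{tr}\Sigma^{1/2})^2\operatorname{tr}\Sigma^2\le\operatorname{tr}\tilde Q_b\;\operatorname{tr}(\tilde Q_b^{-1}\Sigma)\;\operatorname{tr}\Sigma^2\le\rho^{-2T}\Big(\frac{hN}{M^T}+\frac{h^2}d\Big).$$
By (13), it follows that $N\ge(M\rho^2)^T/(2h)=d^{\kappa-1+o(1)}$.

The state dimension is $dT=d^{1+o(1)}$. For general $n$, take the largest $p$ with $dT\le n$ and pad the matrices with zeros. $\square$

**Remark 2.** The random graph in the upper bound is drawn without looking at the matrices $A_i$ and $B_i$. For each given system with $\rho^\star\le\rho$ and $n$ large, it succeeds with probability at least $1-q/n$. The systems in the lower bound are stabilized by the single gain $K=0$, so for them the growth with $n$ is entirely a cost of the certificate. $\triangle$

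## 5 Mode-Dependent Case

In the mode-dependent conditions of Della Rossa et al. (2024), the graph is complete and deterministic, and $K_a$ in (2) is replaced by $K_{a,i}$. Define the mode-dependent optimal rate as in Definition 1, with $x_{wi}=A_ix_w+B_iu_{w,i}$.

**Corollary 1.** *With these changes, Theorems 3 and 4 hold for mode-dependent feedback. Theorem 1 holds with $mM$ in place of $m$, the bound on the number of gains applying to each map $\Phi_i$. Theorem 2 holds for the total number of gains.*

**Proof.** Stack $M$ inputs into a vector of $\mathbb R^{mM}$, and let $\tilde B_i=[\,0\ \cdots\ B_i\ \cdots\ 0\,]$ read the $i$-th one. Robust feedbacks, strategies and conditions (2) for the pairs $(A_i,\tilde B_i)$ are exactly the mode-dependent ones for $(A_i,B_i)$. All the graphs constructed above are deterministic, so the upper bounds and Theorem 3 transfer. The fixed factor $M$ does not affect the exponents.

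The mode-dependent optimal rate is at most the robust one, so both families of hard systems remain admissible. Theorem 2 already allows the gain to depend on the current mode, and the systems of Theorem 4 have $B_i=0$. $\square$

**Remark 3 (Comparison with existing results).** Della Rossa et al. (2024) state, citing Theorem 27 and Example 28 of Lee and Khargonekar (2009), that the mode-dependent De Bruijn conditions can fail at every order for a stabilizable system. Corollary 1 excludes this when stabilizability means uniform asymptotic stabilization by feedbacks $\Phi_{\sigma(k)}(x(k))$. The cited example has not been re-examined here. It presumably concerns a weaker notion of stabilizability. $\triangle$

## 6 Conclusions

For a fixed number of modes and a fixed margin, the number of gains needed to stabilize a switched linear system is at most polynomial in the number of inputs, uniformly in the state dimension. The worst-case size of a quadratic certificate on a complete graph is instead governed by the state dimension, with exact exponent $\max\{\kappa-1,0\}$. De Bruijn graphs succeed for every stabilizable system, and their worst-case size is within a factor $n^{1+o(1)}$ of the optimum.

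Two questions remain open. Theorem 2 locates the exponent of $\Gamma(m)$ only between $\kappa-2$ and $\kappa$. The lower bound of Theorem 4 concerns complete graphs and does not cover the general path-complete designs of Ninite et al. (2026).
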